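# Sparse Regular Reformulations of Box Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of Kanzow's active set-type Newton method requires certain principal submatrices of the Jacobian to be nonsingular. Given a nonsingular Jacobian $A\in\mathbb R^{n\times n}$, we ask how sparse a matrix $M$ can be if multiplying the equations by $M$ is to secure this property for every active set. The choice $M=A^T$ always works. We construct matrices with arbitrarily many nonzeros per row on average for which no choice saves more than $3n$ nonzeros over $A^T$. On the other hand, $O(\sqrt\kappa\,n^{3/2}\ln n)$ nonzeros suffice if $A$ has condition number $\kappa$. For all large $n$, some symmetric orthogonal matrices need at least $n^{1.1}$.

**Key Words.** Box constraints, active sets, Newton's method, principal minors, sparse preconditioning, normal equations.

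## 1 Introduction

This paper is concerned with the way in which the equations of a box constrained system

$$F(x)=0,\quad x\in[l,u]\subseteq\mathbb R^n, \tag{1}$$

are written down. Here $F$ is continuously differentiable and has $n$ components. The method of Kanzow [9] regards a variable as active if it lies within $\min\{\delta,c\sqrt{\|F(x)\|}\}$ of a bound, where $\delta,c>0$ are parameters. It moves the active variables towards their bounds and deletes the equations with the same indices. If $I$ is the set of remaining indices, only a linear system with the matrix $F'(x)_{II}$ has to be solved.

A solution $x^*$ is called *regular* in [9] if $F'(x^*)_{II}$ is nonsingular for every $I$ containing all $i$ with $l_i<x_i^*<u_i$. If the iterates accumulate at a regular solution, they converge to it superlinearly, and quadratically if $F'$ is locally Lipschitzian [9, Theorem 3.13].

Unlike the solution set, regularity can change when $F$ is replaced by $MF$ for a nonsingular matrix $M$. If $A:=F'(x^*)$ is nonsingular, then $M=A^T$ makes $x^*$ regular wherever the bounds lie, since $A^TA$ is positive definite. However, the reduced system then involves every component of $F$ that occurs in a retained row of $M$, and this may undo the benefit of deleting equations. We therefore ask for the least number $\rho(A)$ of nonzeros in a matrix $M$ such that all principal submatrices of $MA$ are nonsingular.

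Writing $\operatorname{nnz}$ for the number of nonzero entries, we have $n\le\rho(A)\le\operatorname{nnz}(A)$. We prove the following.

1. In the worst case, the normal equations are essentially optimal. For every $d$, there is a nonsingular matrix $A$ of some order $n$ with $\operatorname{nnz}(A)\ge dn$ and $\rho(A)\ge\operatorname{nnz}(A)-3n$.

2. Good conditioning permits a substantial saving for dense matrices. If $A$ has condition number $\kappa$, then $O(\sqrt{\kappa n}\ln n)$ nonzeros in each row of $M$ are enough.

3. Even $\kappa=1$ does not permit a nearly linear bound. For all large $n$, there is a symmetric orthogonal $A$ with $\rho(A)\ge n^{1.1}$.

In these statements, $M$ may depend on $A$ in any way, but it is fixed before the active set is known. The lower bounds do not concern methods which select their equations afresh for each active set.

The closest earlier work known to us comes from matroid theory. The equality $\rho(A)=n$ means that a renumbering of the equations suffices. This is the strong base orderability condition for the unit vectors and the columns of $A$, and it is known to fail already for $n=3$, cf. Brualdi [3]. Bérczi and Schwarcz [2] relax it by covering the circuits in the union of two bases by a graph. They show that a path suffices for graphic matroids, paving matroids and spikes. By Lemma 2.4 below, the alternating versions of their general conjecture would give $\rho(A)\le2n$. Our lower bounds are incompatible with these versions and say nothing about the others. Our purpose is to relate $\rho(A)$ to the sparsity and conditioning of a real matrix. In computer algebra, sparse preconditioners and products of sparse factors are used to make the *leading* principal minors nonzero, see Chen et al. [4]. That problem involves $n$ minors rather than $2^n-1$.

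Section 2 translates our question into a covering problem and proves the second statement. Sections 3 and 4 prove the first and the third, and Section 5 lists what remains open.

Notation: $A_{IJ}$ and $x_I$ denote submatrices and subvectors, $E$ is an identity matrix, $e^i$ is a unit vector, and $\operatorname{supp}x:=\{i\,|\,x_i\ne0\}$. Norms without a subscript are Euclidean or spectral, and $\kappa:=\|A\|\,\|A^{-1}\|$. The *pattern* of $M$ is the set $\{(i,j)\,|\,M_{ij}\neq0\}$.

## 2 Admissible Matrices

Throughout this section, $A\in\mathbb R^{n\times n}$ is nonsingular.

**Definition 2.1** *A matrix $M\in\mathbb R^{n\times n}$ is* admissible *for $A$ if all principal submatrices of $MA$ are nonsingular. The minimum of $\operatorname{nnz}(M)$ over these matrices is denoted by $\rho(A)$.*

If $M$ is admissible for $F'(x^*)$, then $x^*$ is a regular solution of the system $MF(x)=0$ for any position of the bounds. Conversely, none of the principal submatrices can be omitted from the definition.

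**Lemma 2.2** *Let $M$ be nonsingular but not admissible, and let $F(x):=A(x-x^*)$. Then there is a box containing $x^*$ such that the method of [9], applied to $MF$, has a singular reduced matrix at all feasible $x\ne x^*$ near $x^*$.*

**Proof.** Let $(MA)_{II}$ be singular. Put $l_i:=x_i^*$ for $i\notin I$, and let all other bounds be infinite. Near $x^*$, we have $\|x-x^*\|\le\min\{\delta,c\sqrt{\|MF(x)\|}\}$. Hence the method retains exactly the indices in $I$. □

We say that a pair $(i,j)$ *detects* $x\in\mathbb R^n$ if $x_i\,(Ax)_j\ne0$. A set $G$ of pairs is a *cover* of $A$ if every $x\neq0$ is detected by a pair in $G$. We relate covers to admissible matrices by means of Rado's theorem [11].

**Proposition 2.3** *Let $V_i$, $i\in I$, be finitely many finite sets of vectors. If $\bigcup_{i\in J}V_i$ has rank at least $|J|$ for all $J\subseteq I$, then there are linearly independent vectors $v^i\in V_i$, $i\in I$.*

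**Lemma 2.4** *A set $G$ contains the pattern of an admissible matrix if and only if it is a cover of $A$. In particular, $\rho(A)$ is the least cardinality of a cover.*

**Proof.** Let $N(I):=\{j\,|\,(i,j)\in G\text{ for some }i\in I\}$. If $x\ne0$ is undetected and $I:=\operatorname{supp}x$, then $A_{N(I)I}\,x_I=0$. Hence $(MA)_{II}\,x_I=0$ for every $M$ with pattern in $G$.

Now let $G$ be a cover. Then $A_{N(J)J}$ has rank $|J|$ for every $J$, since a nonzero kernel vector, extended by zeros, would be undetected. Fix $I$, and let $V_i$ consist of the rows of $A_{N(\{i\})I}$. Proposition 2.3 yields indices $j(i)\in N(\{i\})$, $i\in I$, whose rows are linearly independent. Taking $M_{i,j(i)}=1$ and all other entries zero makes $(MA)_{II}$ nonsingular. Thus each principal minor of $MA$ is a nonzero polynomial in the entries $M_{ij}$, $(i,j)\in G$. Almost every choice of these entries is therefore admissible. □

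The first part of the proof shows that our lower bounds also apply if all equations in $N(I)$ are retained and $A_{N(I)I}$ is merely required to have full column rank, as in a Gauss-Newton step.

**Example 2.5** Let

$$A_0:=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$

The matrix $(E,A_0)$ represents the cycle matroid of $K_4$, the standard obstruction to base orderability. For $x=e^1,\ e^3,\ e^2-e^1,\ e^2-e^3$, the sets of detecting pairs are

$$\{1\}\times\{1,2\},\quad\{3\}\times\{2,3\},\quad\{1,2\}\times\{3\},\quad\{2,3\}\times\{1\}.$$

They are disjoint, so $\rho(A_0)\ge4$. If $A$ is the $k$th Kronecker power of $A_0$, the $4^k$ Kronecker products of these vectors again have disjoint sets of detecting pairs. Hence $\rho(A)\ge n^{\log_34}$ for $n=3^k$.

These matrices become ill-conditioned as $k$ grows, and the bound is far below $\operatorname{nnz}(A)=7^k$. The lower bounds announced in the introduction will need other constructions. We first prove the upper bound.

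**Theorem 2.6** *Let $n\ge2$, and let $A$ have condition number $\kappa$. Then there is an admissible matrix with at most $2\lceil2\sqrt{\kappa n}\,\ln n\rceil$ nonzeros in each row.*

**Proof.** For $x\ne0$, write $y:=Ax$, $S:=\operatorname{supp}x$ and $T:=\operatorname{supp}y$. Call $x$ minimal if the support of $(x,y)$ is minimal with respect to inclusion among all such vectors. It suffices to detect the minimal vectors.

If $x$ is minimal, the submatrix of $A$ with columns in $S$ and rows outside $T$ has a one-dimensional kernel, since otherwise a component of $x$ could be cancelled. Up to scaling, $x$ is thus determined by $S$ and $|S|-1$ row indices. The same argument applies to $y$ and $A^{-1}$. Hence, up to scaling, at most $2n^{2s}$ minimal vectors have $\min\{|S|,|T|\}=s$.

Let $A=UH$ be the polar decomposition. From $\|x\|^2\le\|H^{-1}\|\,x^THx$ and $\|y\|^2\le\|H\|\,x^THx$, we get

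$$\frac{\|x\|^2\|y\|^2}{\kappa}\le(x^THx)^2=(y^TUx)^2\le\|x\|^2\|y\|^2\sum_{i\in S,\,j\in T}U_{ji}^2. \tag{2}$$

(For $\kappa=1$, this is the argument behind the uncertainty principle of Donoho and Stark [6].)

Let $k:=\lceil2\sqrt{\kappa n}\,\ln n\rceil$. For each $i$, draw $k$ indices $j$ with probabilities $U_{ji}^2$ and $k$ indices uniformly, all independently, and put the pairs $(i,j)$ into $G$. By (2), a vector with $\min\{|S|,|T|\}=s$ is undetected with probability at most

$$\exp(-k/\kappa-ks^2/n)\le\exp(-2ks/\sqrt{\kappa n})\le n^{-4s}.$$

So $G$ fails to be a cover with probability at most $\sum_{s\ge1}2n^{-2s}=2/(n^2-1)<1$, and Lemma 2.4 applies. □

## 3 Sparse Jacobians

In this section, $d\ge1$ is a fixed integer and $q$ is a sufficiently large prime. Implied constants may depend on $d$.

Let $\mathcal P$ be the set of the $q^2$ points of the affine plane over the field with $q$ elements, and let $\mathcal L$ be the set of the $dq$ lines in $d$ fixed directions. From now on, a line means an element of $\mathcal L$. Each point lies on $d$ lines, and two distinct points share at most one line. Let $B\in\{0,1\}^{\mathcal P\times\mathcal L}$ be the incidence matrix, and put $m:=\lceil\sqrt q\,\rceil$ and $p:=\lceil\ln^2q\rceil$.

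**Lemma 3.1** *There is a matrix $\Phi$ with columns $\phi^1,\dots,\phi^m\in\{0,1\}^{\mathcal L}$ such that the following statements hold:*

*(a) The columns are linearly independent.*

*(b) For every point, at least $2^{-d-1}m$ columns vanish on all lines through that point.*

*(c) Let $g_1,\dots,g_p$ be distinct column indices, let $P_1,\dots,P_p\subseteq\mathcal L$ be disjoint sets of size at most $d^2$, and let $\pi^\nu\in\{0,1\}^{P_\nu}$. Then there are $\nu\ne\mu$ with $\phi^{g_\mu}_{P_\nu}=\pi^\nu$ and $\phi^{g_\nu}_{P_\mu}=\pi^\mu$.*

**Proof.** Choose the entries independently and uniformly. The columns are dependent modulo 2 with probability at most $2^{m-dq}$. By Chernoff's inequality, (b) fails with probability at most $q^2\exp(-2^{-d-3}m)$.

For fixed data in (c), each unordered pair $\{\nu,\mu\}$ has the required property with probability at least $4^{-d^2}$. Different pairs involve disjoint sets of entries. Hence (c) fails with probability at most

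$$\left(m(2dq+1)^{d^2}\right)^p\exp\left(-4^{-d^2}p(p-1)/2\right).$$

All three bounds tend to zero as $q\to\infty$. □

We go through the points one at a time and assign to each point $i$ an index $g(i)$ such that $\phi^{g(i)}$ vanishes on the lines through $i$. Among the eligible indices, we take one that has been used least often. By (b), every index is used at most $2^{d+1}q^2/m+1=O(q^{3/2})$ times. Let $C$ be the $m\times q^2$ matrix whose $i$th column is $e^{g(i)}$.

By (a), the lines can be ordered so that the first $m$ rows of $\Phi$ form a nonsingular matrix $\Phi_1$. Denote the remaining rows by $\Phi_2$ and put

$$R:=\begin{pmatrix}\Phi_1^{-1}&0\\-\Phi_2\Phi_1^{-1}&E\end{pmatrix},\qquad\text{so that}\quad R\Phi=\begin{pmatrix}E\\0\end{pmatrix}.$$

We define a matrix $A$ of order $n:=q^2+dq$ by

$$A\begin{pmatrix}x\\z\end{pmatrix}:=\begin{pmatrix}x-Bz\\Rz-R\Phi C(x-Bz)\end{pmatrix},\qquad x\in\mathbb R^{\mathcal P},\ z\in\mathbb R^{\mathcal L}. \tag{3}$$

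It is nonsingular because $R$ is. Its first block row has $(d+1)q^2$ nonzeros, the block $-R\Phi C$ has $q^2$, and the block $R+R\Phi CB$ has at most $(2m+1)dq$. Therefore

$$\operatorname{nnz}(A)=(d+2)q^2+O(q^{3/2}). \tag{4}$$

We will need the sunflower lemma of Erdős and Rado [7]. The following form is obtained from the usual one by padding each set with new elements to size $b+1$.

**Proposition 3.2** *Among any $(b+1)!\,t^{b+1}$ sets of size at most $b$, not necessarily distinct, there are $t$ whose pairwise intersections all coincide.*

Given a set $G$ of pairs, we call $v\in\mathcal P\cup\mathcal L$ a *neighbour* of the point $i$ if $(v,i)\in G$. The next result shows that most of the equations in (3) must be used at least $d$ times.

**Lemma 3.3** *If $G$ is a cover of $A$, then fewer than $q^2/(2d)$ points have at most $d-1$ neighbours.*

**Proof.** Assume the contrary. We greedily select $\Omega(\sqrt q)$ of these points with distinct indices $g(i)$ and with no two on a line. This is possible because each selection excludes only $O(q^{3/2})$ points.

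Let $i$ be a selected point. Choose a line $h_i$ through $i$ which is not a neighbour of $i$ and contains no neighbour other than possibly $i$ itself. Such a line exists since each neighbour rules out at most one of the $d$ lines through $i$. Let $H_i$ consist of the lines through $i$, the lines which are neighbours of $i$, and the lines through points which are neighbours of $i$. Then $|H_i|\le d^2$.

By Proposition 3.2, we can retain $2^{d^2}p+d^2$ points whose sets $H_i$ intersect pairwise in one set $K$. The lines $h_i$ are distinct, so at most $d^2$ of them belong to $K$, and we discard the corresponding points. Among the others, there are $p$ points with the same subvector $\phi_K^{g(i)}$. For these, put

$$P_i:=H_i\setminus K,\qquad\pi^i:=(\phi^{g(i)}+e^{h_i})_{P_i}.$$

The entries of $\pi^i$ are zeros and ones, because $\phi^{g(i)}$ vanishes at $h_i$. Lemma 3.1 (c) now gives two points $i\neq j$ such that $z:=\phi^{g(i)}-\phi^{g(j)}$ satisfies

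$$z=-e^{h_i}\ \text{ on }H_i,\qquad z=e^{h_j}\ \text{ on }H_j. \tag{5}$$

Let $y:=e^i-e^j$ and $x:=y+Bz$. Since $z=\Phi Cy$, the matrix $A$ maps $(x,z)$ to $(y,0)\ne0$. As $G$ is a cover, $(x,z)$ must be nonzero at some neighbour of $i$ or $j$.

However, (5) gives $x_i=x_j=0$. If a line is a neighbour of $i$, it belongs to $H_i\setminus\{h_i\}$, where $z$ vanishes. If a point $v\notin\{i,j\}$ is a neighbour of $i$, then all lines through $v$ belong to $H_i\setminus\{h_i\}$, so $x_v=0$. The same holds for the neighbours of $j$, a contradiction. □

We can now show that the transposed Jacobian is essentially optimal in the worst case.

**Theorem 3.4** *For every integer $d\geq1$, there are nonsingular matrices $A$ of arbitrarily large order $n$ such that*

$$\operatorname{nnz}(A)\ge dn\qquad\text{and}\qquad\operatorname{nnz}(A)-3n\le\rho(A)\le\operatorname{nnz}(A).$$

*In particular, no bound $\rho(A)\le\gamma\operatorname{nnz}(A)+O(n)$ with a constant $\gamma<1$ holds for all nonsingular matrices.*

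**Proof.** For the matrix (3), Lemmas 2.4 and 3.3 give $\rho(A)\ge(d-\frac12)q^2$. Together with (4) and $n=q^2+dq$, this yields both lower bounds for large $q$. The upper bound holds because $A^T$ is admissible, and the last statement follows by letting $d$ grow. □

## 4 Orthogonal Jacobians

If $A$ is orthogonal, (2) shows that the pairs detecting any given $x\neq0$ carry at least one unit of the total weight $\sum_{i,j}A_{ji}^2=n$. Disjoint sets of detecting pairs, as in Example 2.5, can therefore never prove more than $\rho(A)\ge n$. We will instead construct an undetected vector from the given pattern by solving a subset sum problem exactly.

We use the Vapnik-Chervonenkis inequality [5, Chapters 12 and 13] and the rounding theorem of Beck and Fiala [1].

**Proposition 4.1** *(a) Take $N$ independent samples from a distribution $\mu$ on $\mathbb R^r$. With probability at least $1-8(N+1)^{r+1}\exp(-N\varepsilon^2/32)$, their empirical distribution differs from $\mu$ by at most $\varepsilon$ on every closed half-space.*

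*(b) Consider a family of subsets of a finite set $Y$ in which each element occurs at most $t$ times, and let $\alpha\in[0,1]^Y$. Then there is $\xi\in\{0,1\}^Y$ with $|\sum_{i\in S}(\xi_i-\alpha_i)|\le t$ for every $S$ in the family.*

In this section, $q$ is a sufficiently large integer and $r:=q^2$. All asymptotic estimates refer to $q\to\infty$ and are uniform in the indices and sets involved.

Let $\beta\in\mathbb R^r$ have independent components which equal $1$ and $-1$ with probability $1/(2q)$ each, and are zero otherwise. For indices $h$ and $a$, possibly equal, let $\mu_{ha}$ be the distribution of $\beta_h\beta$ conditional on $\beta_h\beta_a\ne0$. Under $\mu_{ha}$, the components are independent. Component $h$ equals one, component $a$ is a uniform random sign if $a\neq h$, and the others are distributed as those of $\beta$.

**Lemma 4.2** *There are vectors $b^i\in\{0,\pm1\}^r$, $1\le i\le q^9$, such that the following statements hold with $Z_h:=\{i\,|\,b_h^i\ne0\}$:*

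*(a) For distinct $h,a,a'$, we have $|\sum_ib_h^ib_a^i|\le q^4$ and*

$$|Z_h|=(1+o(1))q^8,\quad|Z_h\cap Z_a|=(1+o(1))q^7,\quad|Z_h\cap Z_a\cap Z_{a'}|\le2q^6.$$

*(b) For $i\neq j$, we have $|\operatorname{supp}b^i|\le2q$ and $|\operatorname{supp}b^i\cap\operatorname{supp}b^j|\le\ln q$.*

*(c) For all $h$ and $a$, the empirical distribution of $b_h^ib^i$, $i\in Z_h\cap Z_a$, differs from $\mu_{ha}$ by at most $q^{-9/4}$ on every closed half-space.*

**Proof.** Take independent copies of $\beta$. By the inequalities of Chernoff and Hoeffding, each estimate in (a), and the first one in (b), fails with probability $\exp(-\Omega(q))$ if the $o(1)$ terms are bounded by $1/q$. Two supports share $t:=\lceil\ln q\rceil$ indices with probability at most $\binom rtq^{-2t}\le1/t!$, which decreases faster than any power of $q$.

For (c), we condition on the set $Z_h\cap Z_a$, whose size $N$ may be assumed to lie between $q^7/2$ and $q^9$. Proposition 4.1 (a) applies with $N\varepsilon^2\ge q^{5/2}/2$, whereas $(r+1)\ln(N+1)=O(q^2\ln q)$. A union bound over these polynomially many events completes the proof. □

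For the next three lemmas, we fix an index $h$ and a set $X\subseteq Z_h$ with $|X|\le\eta q^8$, where $\eta:=1/\ln q$. We write $v^i:=b_h^ib^i$ for $i\in Z_h$ and put $m:=\lceil0.6\,q^8\rceil$. Our aim is to write $me^h$ as a sum of vectors $v^i$ with distinct indices outside $X$. We begin by discarding the components on which $X$ is concentrated.

**Lemma 4.3** *There are sets $\mathcal C\subseteq\{1,\dots,r\}$ with $h\in\mathcal C$ and $Y_0\subseteq Z_h\setminus X$ such that $\operatorname{supp}v^i\subseteq\mathcal C$ for all $i\in Y_0$, and*

$$|Y_0\cap Z_a|=(1-o(1))\,|Z_h\cap Z_a|\quad\text{for all }a\in\mathcal C.$$

**Proof.** Let $\mathcal D$ be the set of all $a\ne h$ with $|X\cap Z_a|>3\sqrt\eta\,q^7$, and let $t:=\lceil\sqrt\eta\,q\rceil$. If $|\mathcal D|\ge t$, inclusion and exclusion would give

$$|X|\ge3t\sqrt\eta\,q^7-t^2q^6>\eta q^8.$$

Hence $|\mathcal D|=o(q)$. Let $\mathcal C$ be the complement of $\mathcal D$, and obtain $Y_0$ from $Z_h$ by deleting $X$ and all $Z_a$ with $a\in\mathcal D$. This deletes at most $\eta q^8+2|\mathcal D|q^7=o(q^8)$ indices. For $a\in\mathcal C\setminus\{h\}$, at most $3\sqrt\eta\,q^7+2|\mathcal D|q^6=o(q^7)$ of them lie in $Z_a$. □

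We call $Y\subseteq Y_0$ *large* if $|Y\cap Z_a|\ge0.99\,|Z_h\cap Z_a|$ for all $a\in\mathcal C$. A *switch* for $a$ is a pair of disjoint sets $P,Q\subseteq Y_0$ with

$$\sum_{i\in P}v^i-\sum_{i\in Q}v^i=e^a.$$

We find switches by Fourier inversion, a tool used for exact subset sums in, e.g., [10]. Reserving them to correct a later rounding error is an instance of the absorbing method [12].

**Lemma 4.4** *If $Y$ is large and $a\in\mathcal C$, then $Y$ contains a switch for $a$ with $|P|+|Q|\le p:=\lceil q^2\ln^2q\rceil$.*

**Proof.** Let $\Theta:=\{\theta\in[-\pi,\pi]^r\,|\,\cos\theta_a\le\frac12\}$ and $\chi(t):=1-(1-\cos t)/q\in[0,1]$. Under $\frac12(\mu_{hh}+\mu_{ha})$, the mean of $\cos(\theta^Tv)$ is

$$\cos\theta_h\cdot\frac{\chi(\theta_a)+\cos\theta_a}{2}\prod_{a'\ne h,a}\chi(\theta_{a'})$$

if $a\ne h$, and $\cos\theta_h\prod_{a'\ne h}\chi(\theta_{a'})$ if $a=h$. For $\theta\in\Theta$, it is at most $3/4$ in both cases.

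Now draw an index $i$ uniformly from $Y$ or from $Y\cap Z_a$, each alternative having probability $\frac12$. The cosine has total variation $4r$ on $[-\pi r,\pi r]$. By Lemma 4.2 (c) and integration by parts, passing to the empirical distributions on $Z_h$ and $Z_h\cap Z_a$ changes the above mean by at most $4rq^{-9/4}=o(1)$. Restricting these distributions to $Y$ changes it by at most $0.02$. Hence

$$\mathbb E\cos^2(\theta^Tv^i/2)\le0.9\quad\text{for all }\theta\in\Theta.$$

Draw $i_1,\dots,i_p$ independently in this way, and put $\psi(\theta):=\prod_{\nu}\cos^2(\theta^Tv^{i_\nu}/2)$. All integrals below refer to the normalized Lebesgue measure on $[-\pi,\pi]^r$. A repeated index occurs with probability $O(p^2/q^7)=o(1)$. By Markov's inequality, we can therefore fix distinct indices with

$$\int_\Theta\psi\le2\cdot0.9^p.$$

Let $W:=\sum_\nu(\xi_\nu-\xi_\nu')v^{i_\nu}$, where $\xi$ and $\xi'$ are independent and uniform on $\{0,1\}^p$. The characteristic function of $W$ is $\psi$. Since $\sum_\nu\xi_\nu v^{i_\nu}$ takes at most $(2p+1)^r$ values, we have $\int\psi=\mathbb P(W=0)\ge(2p+1)^{-r}$. Consequently,

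$$\mathbb P(W=e^a)=\int\psi(\theta)\cos\theta_a\ \ge\ \frac12\int\psi-\frac32\int_\Theta\psi\ \ge\ \frac12(2p+1)^{-r}-3\cdot0.9^p.$$

This is positive because $r\ln(2p+1)=o(p)$. Any outcome with $W=e^a$ gives a switch. □

**Lemma 4.5** *There is a set $T\subseteq Z_h\setminus X$ with $\sum_{i\in T}v^i=me^h$.*

**Proof.** Using Lemma 4.4 repeatedly, we reserve $8q$ switches for each $a\in\mathcal C$, all mutually disjoint. They occupy at most $8qrp=O(q^5\ln^2q)$ indices, so the unused part of $Y_0$ stays large throughout. Let $Y$ be the part that is unused at the end. For each $a$, take the sets $P$ from $4q$ of its switches and the sets $Q$ from the other $4q$. Let $T_0$ be the union of all sets taken.

Let $\bar v^i$ be the subvector of $v^i$ indexed by $\mathcal C\setminus\{h\}$, and put $w:=\sum_{i\in T_0}\bar v^i$. Then $\|w\|_1\le2q|T_0|=o(q^7)$. We first show that

$$\sum_{i\in Y}\lambda_i\bar v^i=-w\quad\text{for some }\lambda\in[0,0.1]^Y. \tag{6}$$

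Given $\theta\ne0$, choose $a$ with $|\theta_a|=\|\theta\|_\infty$. By independence and symmetry, the inequality $\theta^T\bar v\ge\|\theta\|_\infty$ has probability at least $1/4$ under $\mu_{ha}$. By Lemma 4.2 and the largeness of $Y$, it holds for at least $q^7/5$ indices in $Y$. Thus

$$\max_{\lambda\in[0,0.1]^Y}\ \theta^T\sum_{i\in Y}\lambda_i\bar v^i\ \ge\ \frac{q^7}{50}\|\theta\|_\infty\ \ge\ -\theta^Tw,$$

and (6) follows from the separation theorem.

Next, linear programming duality gives

$$\max\Big\{\sum_{i\in Y}\lambda_i'\ \Big|\ \lambda'\in[0,1]^Y,\ \sum_{i\in Y}\lambda_i'\bar v^i=0\Big\}=\min_\theta\sum_{i\in Y}\max\{0,1-\theta^T\bar v^i\}.$$

For every $\theta$, the sum on the right is at least

$$\int_{-1}^1\big|\{i\in Y\,|\,\theta^T\bar v^i\le t\}\big|\,dt.$$

Since $\theta^T\bar v$ is symmetric under $\mu_{hh}$, we have $\int_{-1}^1\mu_{hh}(\theta^T\bar v\le t)\,dt=1$. The sum is therefore at least $(1-2q^{-9/4}-0.02)|Z_h|\ge0.9\,q^8$.

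Let $\lambda'$ be a maximizer. The number $m-|T_0|-\sum_i\lambda_i$ lies between $0$ and $0.61\,q^8$, so it equals $\tau\sum_i\lambda'_i$ for some $\tau\in[0,0.7]$. Then $\alpha:=\lambda+\tau\lambda'$ belongs to $[0,1]^Y$. Since $v_h^i=1$ and $\operatorname{supp}v^i\subseteq\mathcal C$ for $i\in Y_0$, we obtain

$$\sum_{i\in T_0}v^i+\sum_{i\in Y}\alpha_iv^i=me^h.$$

Finally, apply Proposition 4.1 (b) with $t=2q$ to the sets $\{i\in Y\,|\,v_a^i=1\}$ and $\{i\in Y\,|\,v_a^i=-1\}$, $a\in\mathcal C$. This gives $T_1\subseteq Y$ such that $\sum_{i\in T_0\cup T_1}v^i-me^h$ is an integer vector with support in $\mathcal C$ and entries of absolute value at most $4q$. Exchanging $P$ and $Q$ in a switch for $a$ changes component $a$ by one and leaves the others unchanged. We have reserved $4q$ such changes in each direction, so the error can be removed. □

These lemmas lead to the lower bound for perfectly conditioned Jacobians.

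**Theorem 4.6** *For every sufficiently large $n$, there is a symmetric orthogonal matrix $A\in\mathbb R^{n\times n}$ with $\rho(A)\ge n^{1.1}$.*

**Proof.** Let $q$ be the largest integer with $2q^9\le n$. We start with the $q^9\times r$ matrix whose rows are the vectors $b^i$ from Lemma 4.2. For each pair $a<a'$, we put $\gamma:=\sum_ib_a^ib_{a'}^i$ and append the row

$$\sqrt{|\gamma|}\,\big(e^a-\operatorname{sign}(\gamma)e^{a'}\big)^T.$$

The columns are now orthogonal, and their squared norms are at most $(1+o(1))q^8+q^6<2m$. Appending $r$ multiples of unit vectors and then zero rows, we obtain $B\in\mathbb R^{n\times r}$ with $B^TB=2mE$. Hence

$$A:=E-\frac1mBB^T$$

is symmetric and orthogonal.

Let $G$ be any set of at most $q^{10}/\ln^2q$ pairs, and define

$$X_h:=\{j\in Z_h\,|\,(i,j)\in G\text{ and }B_{ih}\ne0\text{ for some }i\ne j\}.$$

The appended rows have at most two nonzeros. By Lemma 4.2 (b), each pair in $G$ thus contributes to at most $\ln q$ of the $q^2$ sets $X_h$. So $|X_h|\le q^8/\ln q$ for some $h$. Let $T$ be given by Lemma 4.5 for this $h$ and $X=X_h$, and put

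$$x_i:=\begin{cases}0&\text{if }i\in T,\\B_{ih}&\text{otherwise.}\end{cases}$$

Then $B^Tx=2me^h-\sum_{i\in T}v^i=me^h$. Therefore $x\ne0$, and $Ax=x-Be^h$ has support $T$.

A pair $(i,j)\in G$ detecting $x$ would satisfy $j\in T$, $i\notin T$ and $B_{ih}\ne0$. This would put $j$ in $T\cap X_h=\emptyset$. Hence $G$ is not a cover, and Lemma 2.4 gives $\rho(A)>q^{10}/\ln^2q$. Since $n\le3q^9$ for large $n$, the assertion follows. □

## 5 Concluding Remarks

A nonsingular solution of (1) can always be made regular for all active sets by recombining the equations. We have shown that this may take essentially as many coefficients as the normal equations do. For orthogonal Jacobians of large order, the worst case lies between $n^{1.1}$ and $O(n^{3/2}\ln n)$. We have not determined the exponent, nor whether a bound $O(n^{2-\varepsilon})$ holds for real matrices without any assumption on their conditioning.

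Theorems 3.4 and 4.6 are worst-case results and require very large dimensions. A generic matrix has no vanishing principal minor and hence $\rho(A)=n$. Theorem 2.6 uses the polar factor of the Jacobian at the solution and should be read as an existence result. Our lower bounds do not exclude a dense $M$ that is applied in factored form. Nor do they exclude identifying the active set first, as in [8], and then selecting the equations by pivoting.
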